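# Manifold Deflation Can Stall After Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold deflation addresses the repeated eigendirections problem by penalizing derivatives along the coordinates already found, so that each step should reveal a new dimension. We show that in the worst case it reveals only two. Our results concern the population algorithm, with the Laplacian as base operator and vector fields of unit length. In every dimension $m\ge3$ we give nearly flat tori on which, for every penalty $\lambda>1$, all coordinates ever produced are functions of the same two variables. A similar failure occurs without curvature. Given $K$ and $\eta$, we construct a solid in $\mathbb R^m$ on which, for all but finitely many penalties, all but at most one of the first $K$ coordinates can be predicted from the first with mean absolute error below $\eta$. The number two is sharp: on a closed real-analytic manifold of dimension at least two, a large penalty gives a map of rank two almost everywhere.

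## 1 Introduction

Spectral methods for nonlinear dimensionality reduction use the bottom eigenfunctions of a differential operator as coordinates. On an elongated manifold, many of these eigenfunctions describe the same direction. Manifold deflation, introduced by Ting and Jordan [16], is an appealing remedy. After computing a coordinate, it penalizes the derivative along that coordinate's gradient. On an $m$-dimensional box with distinct side lengths, a large penalty then recovers all $m$ directions in $m$ steps, whatever the aspect ratio.

Ting and Jordan prove that the required vector fields can be estimated consistently. The natural next step would be a recovery theorem: given exact vector fields, a suitable penalty, and perhaps a few spare coordinates, deflation finds every dimension. We show that no such theorem holds in general when $m\ge3$, and we determine how many dimensions can be guaranteed. Throughout, the base operator is the Laplacian and the vector fields have unit length.

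We give two constructions. The first is an explicit, nearly flat torus on which deflation with any penalty $\lambda>1$ moves between two directions forever. Laplacian Eigenmaps embeds this torus with finitely many coordinates, so deflation turns a temporary failure into a permanent one. The second is a twisted solid in $\mathbb R^m$ with no noise or holes, for which the identity map is an isometric embedding. Apart from finitely many penalties at which an eigenvalue tie occurs, a prescribed number of deflation coordinates is close in $L^1$ to a function of two of them.

We complement these with a guarantee that two dimensions can be found on every closed real-analytic manifold of dimension at least two.

### 1.1 Related work

Repeated eigendirections were studied in [10, 11]. Proposed remedies include unpredictability constraints [4], eigenvector selection [6], and local selection of eigenvectors with nearly orthogonal gradients [12]. The survey [13] discusses deflation among the remedies. For Laplacian Eigenmaps on a closed manifold, finitely many eigenfunctions always give an embedding [2]. We know of no earlier lower bound for deflation.

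Our obstruction is the non-integrability of a field of planes. Sorrenson et al. [15] invoke non-integrability in a different setting, autoencoders with diagonal posteriors. Some manifolds have no orthogonal coordinates at all [9], but our solids do have them. The difficulty here is to force the algorithm itself to choose non-integrable directions, uniformly in the penalty.

We borrow several ideas. The analysis of the torus reduces a sub-Laplacian to one-dimensional Schrödinger operators, as in [14]. The solids are bounded by gradient lines of an eigenfunction, as Neumann domains are [1]. That twisting a tube can create coercivity is known for Dirichlet waveguides [7]. Our positive result uses the standard IMS localization argument from spectral theory.

## 2 Preliminaries

Let $\mathcal M$ be a closed connected Riemannian manifold, or a bounded Euclidean domain for which $H^1$ embeds compactly in $L^2$. Integrals use the uniform probability measure, and $\|\cdot\|$ is the $L^2$ norm. A function $\phi\in H^1$ defines the vector field
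$$V_\phi f=\frac{\langle\nabla\phi,\nabla f\rangle}{|\nabla\phi|},$$
which we set to zero where $\nabla\phi=0$. A *run* of manifold deflation with penalty $\lambda>0$ is any sequence satisfying
$$\phi_k\in\operatorname*{arg\,min}_{f\in H^1,\ \int f=0,\ \|f\|=1}\ \|\nabla f\|^2+\lambda\sum_{i<k}\|V_{\phi_i}f\|^2 .\tag{1}$$

This is the population form of the algorithm in [16, Section 3.1] with Laplacian Eigenmaps as the base method. Several scalings of the vector field appear in that paper. Unit length corresponds to the row normalizations used in its experiments, which are described in its appendix.

### 2.1 Problems

We measure failure in two ways. The first is the rank of the differential of $(\phi_1,\dots,\phi_K)$, which equals $m$ for an immersion. The second is quantitative. Call a function $f$ of unit variance *$\eta$-redundant* if
$$\|f-h(\phi_1)\|_{L^1}<\eta\quad\text{for some continuous }h:\mathbb R\to\mathbb R .$$

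For comparison, take a box or a flat rectangular torus with side lengths $L_1>\dots>L_m$, and let $1+\lambda>(L_1/L_m)^2$. Separation of variables shows that $\phi_k$ is a cosine in the $k$th variable for each $k\le m$. These coordinates are independent random variables, and together they have rank $m$ almost everywhere.

## 3 Limits of Deflation using Twisted Vector Fields

We first describe when a second coordinate appears. We then give the two constructions. The theorems are proved in the appendix.

### 3.1 The second coordinate

Let $\phi$ be a Laplace eigenfunction of unit norm with eigenvalue $\mu>0$, with Neumann conditions if there is a boundary. For $t\ge0$, put
$$Q_t(f)=\|\nabla f\|^2+t\|V_\phi f\|^2,\qquad \sigma(t)=\min\{Q_t(f): f\perp 1,\ f\perp\phi,\ \|f\|=1\}.$$
A *minimizer* of $Q_t$ will mean a minimizer among all functions of mean zero and unit norm.

**Lemma 1 (Threshold).** *If $\sigma(t)>(1+t)\mu$, the minimizers of $Q_t$ are $\pm\phi$. If $\sigma(t)<(1+t)\mu$, every minimizer is orthogonal to $\phi$. If $\sigma(0)>\mu$, equality holds for at most one $t$.*

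*Proof.* Since $(V_\phi\phi)(V_\phi f)=\langle\nabla\phi,\nabla f\rangle$, the function $\phi$ is an eigenfunction of $Q_t$ with eigenvalue $(1+t)\mu$. This gives the first two claims. The function $\sigma(t)-(1+t)\mu$ is concave, so it has at most one zero if it is positive at $0$. ∎

Deflation therefore repeats its first coordinate exactly until the accumulated penalty reaches a threshold. On closed analytic manifolds this threshold is finite.

**Theorem 2 (Two dimensions can be found).** *Let $\mathcal M$ be a closed connected real-analytic Riemannian manifold of dimension $m\ge2$, and fix $\phi_1$. As $\lambda\to\infty$, $\|V_{\phi_1}\phi_2\|\to0$ uniformly over the choices of $\phi_2$. For all sufficiently large $\lambda$, the map $(\phi_1,\phi_2)$ has rank two almost everywhere.*

### 3.2 Example: a nearly flat torus

The third coordinate faces a new obstacle. A function annihilated by two smooth vector fields is also annihilated by their Lie brackets. Two constraints can therefore eliminate every variable.

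On $(\mathbb R/2\pi\mathbb Z)^m$, with coordinates $(x,y,z_1,\dots,z_{m-2})$, define
$$g_\delta=dx^2+2\,dy^2+\sum_{i=1}^{m-2}\delta_i^2\,\big(dz_i-s_i(x)\,dy\big)^2,\qquad s_i(x)=2\sin(26\,i\,x),\quad \delta_i=\delta/i .\tag{2}$$
In the coordinates $(x,y,\delta_iz_i)$, the coefficients differ from those of a flat rectangular torus by $O(\delta)$ in each $C^r$ norm. In particular, the curvature tends to zero with $\delta$.

**Theorem 3 (Permanent loss of dimensions).** *Let $m\ge3$ and $\delta>0$. Let $\lambda>0$ be such that $1/\lambda$ is not an integer, for instance any $\lambda>1$. In every run on the torus (2), each $\phi_k$ equals $\sqrt2\cos(x-c_k)$ or $\sqrt2\cos(y-c_k)$ for some constant $c_k$.*

The two directions found are $\partial_x$ and $\partial_y+\sum_i s_i\partial_{z_i}$. Their iterated brackets span all the $z$ directions. As a result, varying in $z$ always costs more than repeating one of the two old coordinates.

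Theorems 2 and 3 determine the worst case.

**Corollary 4.** *Let $r(\mathcal M)$ be the largest rank that $(\phi_1,\dots,\phi_K)$ attains on a set of positive measure, over all $K$, all $\lambda>1$ and all runs. For every $m\ge3$, the minimum of $r(\mathcal M)$ over closed connected real-analytic Riemannian $m$-manifolds is two.*

### 3.3 Twisted Euclidean solids

One might hope to exclude this behavior by assuming that an isometric embedding in $\mathbb R^m$ exists. Our main result shows that this assumption is not enough.

**Theorem 5 (Loss of dimensions without curvature).** *Let $K\ge m\ge3$ and $0<\eta<1$. There is a bounded domain $\Omega\subset\mathbb R^m$ with the following properties.*

1. *Its boundary is smooth except at two points. It is the image of an open convex set under a diffeomorphism that changes the lengths of tangent vectors by a factor of at most $1+\eta$.*
2. *For every $\lambda>0$ outside a set of at most $K-1$ values, and for every run on $\Omega$, all but at most one of $\phi_1,\dots,\phi_K$ are $\eta$-redundant.*

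The domain does not depend on $\lambda$. The excluded values are those that produce the tie in Lemma 1.

For $m=3$, one can picture $\Omega$ as a thin spindle whose slightly elliptical cross-section turns many times along the axis. We build it from gradient lines of a solution of the Helmholtz equation. This gives exact knowledge of $V_{\phi_1}$, which matters because an arbitrarily large penalty would amplify any error in that field.

Let $x$ be the axial coordinate and let $y$ label the gradient lines. Up to scale, the inverse metric of a cross-section is close to a rapidly oscillating matrix $B(Nx)$. The first new coordinate responds only to the average of $B$, and is close to a product $R(x)u(y)$. Its gradient, however, points roughly along $B(Nx)\nabla u(y)$. These directions span the entire cross-section over each short period in $x$. A function with bounded derivatives along both fields must then be nearly constant on cross-sections.

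## 4 Conclusions

In the form (1), manifold deflation can be guaranteed to find two dimensions of a closed real-analytic manifold, and no more. The failures occur with exact vector fields, so they are not caused by estimation error. Any recovery theorem in higher dimensions needs hypotheses beyond flatness, trivial topology and absence of noise.

Our results have limits. We do not treat finite samples, other base operators, other scalings of the vector fields, or the penalties at which ties occur. Theorem 5 is an $L^1$ statement, so it allows a redundant coordinate to concentrate its variance on a set of small volume. We do not know whether the solid can be taken to be convex.

## Broader Impact

This work is theoretical. It cautions against reading a two-dimensional deflation embedding as evidence that the data are two-dimensional.

## A Construction of the solids

### A.1 Notation and the twisting profile

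Let $d=m-1\ge2$, let $I=(-\pi/2,\pi/2)$, and let $\omega$ be the open unit ball of $\mathbb R^d$. Let $\rho$ be the probability measure on $I\times\omega$ proportional to $\cos^dx\,dx\,dy$. Write $Df=\nabla_yf/\cos x$.

We use two classical spectral facts.

* The form $\int f'^2\cos^dx\,dx$ on $L^2(I,\cos^dx\,dx)$ has the simple eigenvalues $k(k+d)$, $k\ge0$. Its eigenfunctions are the zonal harmonics of the $m$-sphere. The first three eigenvalues are $0,m,2m+2$, and the second eigenfunction is $\sin x$.
* Let $0=\nu_0<\nu_1\le\nu_2\le\cdots$ be the Neumann eigenvalues of $\omega$. Every eigenfunction for $\nu_1$ has the form $u(y)=g(|y|)\,e\cdot y/|y|$, with $e\neq0$, $g(0)=0$ and $g'>0$ on $[0,1)$ [17]. Hence $e\cdot\nabla u>0$, and $u$ has no critical point in $\omega$.

Fix an analytic $2\pi$-periodic path $B(\theta)$ of positive definite $d\times d$ matrices such that

* $\det B=1$ and $(1+\eta)^{-1}\mathrm{Id}\le B\le(1+\eta)\mathrm{Id}$;
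* the mean of $B$ is $b\,\mathrm{Id}$ for some $b>0$;
* the values of $B$ span the symmetric matrices.

To obtain one, choose small traceless symmetric matrices whose exponentials span the symmetric matrices. Interpolate them by a traceless symmetric trigonometric polynomial, and exponentiate. Finally, multiply on both sides by $(\det\bar B)^{1/(2d)}\bar B^{-1/2}$, where $\bar B$ is the mean.

By the spanning property, $\int_0^{2\pi}(\xi'^TB(\theta)\xi)^2d\theta$ has a positive lower bound over unit vectors $\xi,\xi'$. Riemann sums converge uniformly. So there are $r\in\mathbb N$ and $c>0$ such that, with $\theta_i=2\pi i/r$,
$$\sum_{i=1}^rB(\theta+\theta_i)\,\xi\xi^TB(\theta+\theta_i)\ge c|\xi|^2\,\mathrm{Id}\qquad\text{for all }\theta,\xi.\tag{3}$$

### A.2 Prescribing the gradient flow

**Lemma 6 (Flow coordinates).** *For each $N\ge1$ there are a number $0<\epsilon\le1/N$, a bounded domain $\Omega_N\subset\mathbb R^m$, a Neumann eigenfunction $F$ of $\Omega_N$ with eigenvalue $m$, and coordinates $(x,y)\in I\times\omega$ on $\Omega_N$ with the following properties. The uniform measure is $J\,d\rho$, and*
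$$\epsilon^2\langle\nabla f,\nabla g\rangle=(\epsilon f_x,Df)^TA\,(\epsilon g_x,Dg),\qquad V_Ff=vf_x.\tag{4}$$
*The functions*
$$A-\operatorname{diag}(1,B(Nx)),\qquad v-1,\qquad J-1,\qquad F-\sin x$$
*have norm at most $1/N$ in $C^N(\bar I\times\bar\omega)$. For large $N$, the domain $\Omega_N$ satisfies part 1 of Theorem 5.*

*Proof.* **The linear flow.** Put $C(x)=B(Nx)^{-1}$, and solve $G'=\frac12GC^{-1}C'$ with $G(0)=C(0)^{1/2}$. Both $G^TG$ and $C$ solve $P'=\frac12(C'C^{-1}P+PC^{-1}C')$ with the same initial value. Hence $G^TG=C$ and $\det G=1$. It follows that
$$S:=G'G^{-1}=\tfrac12G^{-T}C'G^{-1}$$
is analytic, symmetric and traceless.

**The Helmholtz solution.** In Euclidean coordinates $(x,z)\in\mathbb R\times\mathbb R^d$, put
$$H=-\sin x\,\mathrm{Id}+\cos x\,S,\qquad q=\sin x+\tfrac12z^THz .$$
Since $\operatorname{tr}H=-d\sin x$, we have $(\Delta+m)q=O(|z|^2)$. The Cauchy–Kovalevskaya theorem gives an analytic solution of $(\Delta+m)F=0$ near $\bar I\times\{0\}$ that has the same Cauchy data as $q$ on $\{z_d=0\}$.

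On that hyperplane, all derivatives of $F-q$ of order at most two vanish, except possibly $\partial_{z_d}^2(F-q)=-(\Delta+m)q$. This last derivative vanishes on the axis. Thus $F=q+O(|z|^3)$.

**The gradient lines.** Substitute $z=\zeta\cos x$. Let $O_2$ denote any function that is smooth in $(x,\zeta)$, up to and including $x=\pm\pi/2$, and is $O(|\zeta|^2)$. Then
$$\partial_xF=\cos x\,(1+\cos x\,O_2),\qquad\nabla_zF=\cos x\,(H\zeta+\cos x\,O_2),$$
where the derivatives on the left are Euclidean. For small $\zeta$, gradient lines therefore satisfy $dz/dx=H\zeta+\cos x\,O_2$. Since $dz/dx=\zeta'\cos x-\zeta\sin x$, this becomes
$$\zeta'=S\zeta+O_2 .$$
This equation is nonsingular on the closed interval $\bar I$. Write its solution with $\zeta(0)=\epsilon G(0)y$ as $\epsilon Z(x,y)$. As $\epsilon\to0$, the map $Z$ converges to $G(x)y$ with all derivatives on $\bar I\times\bar\omega$. For small $\epsilon$, each $Z(x,\cdot)$ is thus an embedding, and we define
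$$\Omega_N=\{(x,\epsilon\cos x\,Z(x,y)):x\in I,\ y\in\omega\}.$$

Away from the two tips, the boundary is smooth and consists of gradient lines, so $F$ satisfies the Neumann condition there. Green's formula gives $\int\langle\nabla F,\nabla f\rangle=m\int Ff$ for all $f\in H^1$ that vanish near the tips. Since $|\nabla F|=O(\cos x)$, cutting off in $x$ extends this identity to all of $H^1$.

**The coefficients.** Put $P=(\partial_yZ)^{-T}$ and $U=\partial_x(Z\cos x)$. The chain rule gives
$$\epsilon\nabla f=\big(\epsilon f_x-\epsilon\,U\cdot PDf,\ PDf\big),\qquad v=(1+\epsilon^2|U|^2)^{-1/2},\qquad J\propto\det\partial_yZ .$$
As $\epsilon\to0$, we have $P^TP\to(G^TG)^{-1}=B(Nx)$. So the stated bounds hold once $\epsilon$ is small enough in terms of $N$.

The same calculation with $Z=y$ describes the convex set $\{x\in I,\ |z|<\epsilon\cos x\}$, and gives $A=\mathrm{Id}+O(\epsilon)$ there. Matching the coordinates $(x,y)$ gives a diffeomorphism that changes lengths by a factor of at most $\sqrt{1+\eta}+o(1)$. ∎

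## B Proofs

### B.1 Proof of Theorem 5

We work on $\Omega_N$ and apply Section 3.1 with $\phi=F/\|F\|$ and $\mu=m$. Constants are independent of $N$ and $t$, and $o(1)$ refers to $N\to\infty$, uniformly in $t$. Put
$$\Lambda=\epsilon^2(1+t),\qquad\mathcal Df=(\sqrt\Lambda\,f_x,\ Df).$$
By (4),
$$E(f):=\epsilon^2Q_t(f)=\int\mathcal Df^T\mathsf A\,\mathcal Df\,d\rho,\tag{5}$$
where the blocks of $\mathsf A$ are $J(A_{xx}+tv^2)/(1+t)$, $JA_{xy}/\sqrt{1+t}$ and $JA_{yy}$. Thus $\mathsf A-\operatorname{diag}(1,B(Nx))$ is $o(1)$, as is each of its $y$-derivatives.

The space $H^1(\Omega_N)$ is identified with $\mathcal H=\{f:f,f_x,Df\in L^2(\rho)\}$. This space embeds compactly in $L^2(\rho)$, because $|Df|\ge|\nabla_yf|$ and the product form $\int(f_x^2+|\nabla_yf|^2)\,d\rho$ has discrete spectrum.

**Lemma 7 (The first coordinate).** *For large $N$, the inequality $\sigma(t)\le(1+t)m$ implies $\Lambda\ge\nu_1/(3m)$. In particular $\sigma(0)>m$, so $\phi_1=\pm\phi$.*

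*Proof.* Since $B\ge\frac12\mathrm{Id}$,
$$\frac{Q_t(f)}{1+t}\ge(1-o(1))\int\Big(f_x^2+\frac{|\nabla_yf|^2}{2\Lambda}\Big)d\rho .$$
The form given by the integral has eigenvalues $k(k+d)+\nu_l/(2\Lambda)$. By the min–max principle, the third eigenvalue of $Q_t/(1+t)$ is at least
$$(1-o(1))\min\{2m+2,\ \nu_1/(2\Lambda)\}.$$
Under the hypothesis, this form has three eigenvalues that are at most $m$, counted with multiplicity: $0$, $m$ and $\sigma(t)/(1+t)$. The bound on $\Lambda$ follows. It fails at $t=0$, where $\Lambda=\epsilon^2\to0$. ∎

In Lemmas 8 and 10, $N$ tends to infinity along any sequence. For each $N$, the number $t=t_N$ satisfies $\sigma(t)<(1+t)m$, and $\psi_N$ is a minimizer of $Q_t$. No upper bound on $t_N$ is assumed.

**Lemma 8 (The second coordinate).** *Along a subsequence, $\psi_N\to R(x)u(y)$ locally uniformly on $I\times\omega$, together with all $y$-derivatives. Here $R$ is continuous and positive, and $u$ is a Neumann eigenfunction of $\omega$ for $\nu_1$. Moreover, $\mathcal D\partial_y^\alpha\psi_N$ is bounded in $L^2(I\times\omega',\rho)$ for each multi-index $\alpha$ and each ball $\omega'\Subset\omega$.*

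*Proof.* **Compactness.** Let $\kappa_N=E(\psi_N)$. Minimality gives
$$\kappa_N\operatorname{Var}_{J\rho}(f)\le E(f)\qquad(f\in\mathcal H).\tag{6}$$
Take $f=y_1$. Since $d\ge2$, the integral $\int\cos^{-2}x\,d\rho$ is finite, so $\kappa_N$ is bounded. By Lemma 7, $\psi_N$ is then bounded in $\mathcal H$.

Pass to a subsequence along which $\kappa_N\to\kappa$, $\Lambda\to\Lambda_\infty\in(0,\infty]$, and $\psi_N\to\psi$ weakly in $\mathcal H$ and strongly in $L^2(\rho)$. The limit has unit norm and mean zero. By Lemma 1 it is also orthogonal to $\sin x$.

**Regularity.** The eigenvalue equation is
$$\int\mathcal Dg^T\mathsf A\,\mathcal D\psi_N\,d\rho=\kappa_N\int g\,\psi_NJ\,d\rho\qquad(g\in\mathcal H).$$
Both $\mathcal D$ and the density of $\rho$ are invariant under translation in $y$. The $y$-derivatives of $\mathsf A$ and $J$ are uniformly bounded.

Let $|\alpha|\ge1$ and $\chi\in C_c^\infty(\omega)$, and put $w=\partial_y^\alpha\psi_N$. Apply $\partial_y^\alpha$ to the equation and test with $\chi^2w$; difference quotients justify this inductively. We have
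$$\mathcal D(\chi^2w)=\chi^2\mathcal Dw+\big(0,\ 2\chi\nabla\chi\;w/\cos x\big),$$
and $|w|/\cos x\le|\mathcal D\partial_y^\beta\psi_N|$ for some $\beta$ with $|\beta|=|\alpha|-1$. Ellipticity of $\mathsf A$ and Young's inequality therefore give
$$\|\chi\,\mathcal D\partial_y^\alpha\psi_N\|_{L^2(\rho)}\le C\Big(1+\sum_{|\beta|<|\alpha|}\|\mathcal D\partial_y^\beta\psi_N\|_{L^2(I\times\operatorname{supp}\chi,\,\rho)}\Big).$$
Induction proves the last claim of the lemma. Since $\Lambda$ is bounded below, $\psi_N$ is bounded in $H^1(I';H^s(\omega'))$ for every $s$ and every interval $I'\Subset I$. Sobolev embedding and the Arzelà–Ascoli theorem give locally uniform convergence of all $y$-derivatives.

**The limit.** Define
$$E_\infty(f)=\int\big(\Lambda_\infty f_x^2+b|Df|^2\big)\,d\rho .$$
If $\Lambda_\infty=\infty$, we omit the first term and restrict to functions with $f_x=0$.

The matrices $B(Nx)$ converge weak-$*$ to $b\,\mathrm{Id}$. Hence $E(f)\to E_\infty(f)$ for each fixed admissible $f$, and (6) gives $\kappa\operatorname{Var}_\rho(f)\le E_\infty(f)$. On the other hand, $\psi$ is admissible and $E_\infty(\psi)\le\kappa$. This follows from weak lower semicontinuity for the $x$-derivative, and from the locally uniform convergence of $D\psi_N$ for the other term. So $\psi$ minimizes $E_\infty$ among functions of mean zero and unit norm.

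Expand $\psi=\sum_lR_l(x)u_l(y)$ in the Neumann eigenfunctions of $\omega$. The energy splits into the one-dimensional forms
$$\int\Big(\Lambda_\infty R_l'^2+\frac{b\,\nu_l}{\cos^2x}R_l^2\Big)\cos^dx\,dx,$$
and each nonzero component must attain the overall minimum Rayleigh quotient.

For $l=0$, this forces $R_0$ to be a multiple of $\sin x$, so $R_0=0$ by orthogonality. For $l\ge1$, the minimum is strictly increasing in $\nu_l$, so only $\nu_l=\nu_1$ contributes. The corresponding one-dimensional ground state is unique up to scale and is positive on $I$; it is constant when $\Lambda_\infty=\infty$. Thus $\psi=R(x)u(y)$. ∎

The next lemma combines information from nearby cross-sections.

**Lemma 9 (Combining directions).** *Let $\omega'\subset\mathbb R^d$ be a ball. Let $W_1,\dots,W_r$ be vector fields on it with $\|W_i\|_{C^1}\le\Gamma$ and $\sum_iW_iW_i^T\ge\Gamma^{-1}\mathrm{Id}$. If $g\in L^2(\omega')$ has mean $\bar g$ and $g_1,\dots,g_r\in H^1(\omega')$, then*
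$$\|g-\bar g\|_{L^1}\le C(\omega',r,\Gamma)\sum_i\big(\|g-g_i\|_{L^2}+\|W_i\cdot\nabla g_i\|_{L^1}\big).$$

*Proof.* Bogovskiĭ's theorem [5] states that, on a ball and for $1<p<\infty$, each $s\in L^p$ of mean zero is the divergence of some $\Xi\in W_0^{1,p}$ with $\|\Xi\|_{W^{1,p}}\le C\|s\|_{L^p}$. Apply it with $p=d+1$, taking $s$ to be $\operatorname{sign}(g-\bar g)$ minus its mean. Then $\Xi$ is bounded in $H_0^1\cap L^\infty$.

The functions $c_i=W_i^T(\sum_jW_jW_j^T)^{-1}\Xi$ are also bounded in $H_0^1\cap L^\infty$, and $\Xi=\sum_ic_iW_i$. Therefore
$$\|g-\bar g\|_{L^1}=\int g\operatorname{div}\Xi=\sum_i\int(g-g_i)\operatorname{div}(c_iW_i)-\sum_i\int c_i\,W_i\cdot\nabla g_i .$$
Hölder's inequality finishes the proof. ∎

**Lemma 10 (No third coordinate).** *If $f_N\in\mathcal H$ and $\|f_N\|+\|V_\phi f_N\|+\|V_{\psi_N}f_N\|$ is bounded, then $\inf_h\|f_N-h(\phi)\|_{L^1}\to0$, where $h$ ranges over continuous functions.*

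*Proof.* It suffices to show that the lower limit is zero along every subsequence. So we may assume the convergence in Lemma 8. Write $f=f_N$. By (4), $f_x$ is bounded in $L^2(\rho)$. Fix intervals $I'\Subset I''\Subset I$ and a concentric ball $\omega'\Subset\omega$ of radius at least $1/2$.

Define $a$ and $W$ by $A\,(\epsilon\,\partial_x\psi_N,D\psi_N)=(a,W\cos x)$. Then $a$ is bounded in $L^2(\rho)$, and
$$\epsilon^2\langle\nabla\psi_N,\nabla f\rangle=\epsilon\,af_x+W\cdot\nabla_yf .$$
The left side has $L^1$ norm at most $\epsilon\,\|\epsilon\nabla\psi_N\|\,\|V_{\psi_N}f\|=O(\epsilon)$. Hence
$$\|W\cdot\nabla_yf\|_{L^1(\rho)}=O(\epsilon).\tag{7}$$
Lemmas 6 and 8 give
$$W-W^0\to0\ \text{ in }L^2\big(I'';C^1(\bar\omega')\big),\qquad W^0=\frac{R(x)}{\cos^2x}\,B(Nx)\nabla u(y).\tag{8}$$

For $x\in I'$, put $x_i=x+\theta_i/N$. The function $R$ is bounded below on $I''$, and $|\nabla u|$ is bounded below on $\omega'$. By (3), the fields $W^0(x_i,\cdot)$ satisfy the hypotheses of Lemma 9 with a constant independent of $x$ and $N$. By (8) and Chebyshev's inequality, the fields $W(x_i,\cdot)$ also satisfy them, with a larger constant, for all $x$ outside a set $X_N$ of measure $o(1)$.

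Apply Lemma 9 with $g=f(x,\cdot)$ and $g_i=f(x_i,\cdot)$. Let $\bar f_N(x)$ be the mean of $f(x,\cdot)$ over $\omega'$. Integrating in $x$ and using (7),
$$\int_{I'\setminus X_N}\|f(x,\cdot)-\bar f_N(x)\|_{L^1(\omega')}\,dx\le C\big(N^{-1}\|f_x\|_{L^2(\rho)}+\epsilon\big)\to0 .$$
The norms of $f_N$, $\bar f_N$ and $\bar f_N'$ in $L^2(\rho)$ are bounded independently of $I'$ and $\omega'$. The Cauchy–Schwarz inequality on the remaining set gives
$$\limsup_N\|f_N-\bar f_N\|_{L^1(\rho)}\le C_0\big(1-\rho(I'\times\omega')\big)^{1/2},\tag{9}$$
with $C_0$ independent of $I'$ and $\omega'$.

By compactness, a further subsequence of $\bar f_N$ converges in $L^2(\rho)$ to a function of $x$. That limit can be approximated by $h(\sin x)$ with $h\in C_c(\mathbb R)$, and $h(F)-h(\sin x)\to0$ uniformly. Since $F$ is a multiple of $\phi$, the right side of (9) bounds $\liminf_N\inf_h\|f_N-h(\phi)\|_{L^1}$. Now let $I'\times\omega'$ exhaust $I\times\omega$. ∎

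*Proof of Theorem 5.* We show that $\Omega=\Omega_N$ works for all large $N$. Part 1 is contained in Lemma 6.

By Lemmas 1 and 7, the equation $\sigma(t)=(1+t)m$ has at most one solution $t_*$. If it exists, exclude the penalties $t_*/i$ for $1\le i<K$. For any other $\lambda$, Lemma 1 leaves two possibilities.

* All of $\phi_1,\dots,\phi_K$ equal $\pm\phi$. Then there is nothing to prove.
* For some $2\le j\le K$, the coordinates before $\phi_j$ equal $\pm\phi$, and $\phi_j$ minimizes $Q_t$, where $t=(j-1)\lambda$ and $\sigma(t)<(1+t)m$.

In the second case, Lemma 7 gives $1+K\lambda\ge\nu_1/(3m\epsilon^2)$, so $\lambda\ge1$ for large $N$. For $j<k\le K$, use $\phi$ as a competitor in (1). Each vector field has length at most one, so
$$\lambda\big(\|V_\phi\phi_k\|^2+\|V_{\phi_j}\phi_k\|^2\big)\le\big(1+(k-1)\lambda\big)\|\nabla\phi\|^2\le Km\lambda .$$

Suppose that, for infinitely many $N$, some non-excluded penalty and some run gave a coordinate $\phi_k$ with $j<k\le K$ that is not $\eta$-redundant. Taking $\psi_N=\phi_j$ and $f_N=\phi_k$ would contradict Lemma 10. So for large $N$, only $\phi_j$ can fail to be $\eta$-redundant. ∎

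### B.2 Proof of Theorem 3

Put $X=\partial_x$ and $Y=\partial_y+\sum_is_i\partial_{z_i}$. The fields $X$, $Y/\sqrt2$ and $\delta_i^{-1}\partial_{z_i}$ form an orthonormal frame, and the volume is a constant multiple of Lebesgue measure. The gradient of a function of $x$ is parallel to $X$. The gradient of a function of $y$ is parallel to $Y$.

We argue by induction. Suppose the coordinates found so far are $k_1$ cosines in $x$ and $k_2$ cosines in $y$, where $k_1,k_2\ge0$. The next objective is
$$a\|Xf\|^2+b\|Yf\|^2+\sum_i\delta_i^{-2}\|\partial_{z_i}f\|^2,\qquad a=1+k_1\lambda,\quad b=\tfrac12(1+k_2\lambda).\tag{10}$$
Equality $a=b$ would give $1/\lambda=k_2-2k_1$, so $a\ne b$.

The form (10) splits over the Fourier modes $g(x)e^{\mathrm i(ly+n\cdot z)}$, where $l\in\mathbb Z$ and $n\in\mathbb Z^{m-2}$. For $n=0$, its eigenvalues are $ak^2+bl^2$ with $k\in\mathbb Z$. The least positive one is $\min(a,b)$. Its real eigenfunctions are the shifted cosines of $x$ if $a<b$, and of $y$ if $b<a$.

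For $n\ne0$, put $p(x)=l+\sum_in_is_i(x)$. We claim that
$$\|g'\|^2+\|pg\|^2\ge\|g\|^2.\tag{11}$$
We may assume $\|g'\|\le\|g\|$. Divide the circle into 26 intervals $P$ of length $\ell=\pi/13$. On each of them, $p^2$ has mean $l^2+2|n|^2\ge2$, so
$$\int_Pp^2|g|^2\ge2\ell\min_P|g|^2\ge2\int_P|g|^2-4\ell\int_P|g||g'| .$$
Summing gives $\|pg\|^2\ge(2-4\pi/13)\|g\|^2\ge\|g\|^2$, which proves (11).

By (11) and the last term of (10), every mode with $n\ne0$ has Rayleigh quotient at least $\min(a,b)+\delta^{-2}$. So every minimizer is one of the stated cosines. ∎

### B.3 Proof of Theorem 2

Write $\phi=\phi_1$ and $V=V_\phi$, and let $\mu$ be the eigenvalue of $\phi$.

**Extending the line field.** The critical set of $\phi$ is a compact analytic set with empty interior. Such a set is a finite disjoint union of connected analytic submanifolds of positive codimension, called strata, and the frontier of each stratum lies in strata of lower dimension [3].

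Let $\Sigma$ be the union of the strata of codimension at least two. It is compact and its complement is connected. It also has zero capacity, being a countable union of sets of finite $(m-2)$-dimensional Hausdorff measure (see [8]; for $m=2$ it is a finite set).

On a stratum of codimension one, $\phi$ is constant. This constant is nonzero, by uniqueness in the Cauchy–Kovalevskaya theorem. If $s$ is a local analytic defining function of the stratum, then $\nabla\phi=sW$ with $W$ analytic. On the stratum, $ds(W)=\Delta\phi=-\mu\phi\ne0$, so $W\neq0$. Thus $\pm V$ extends to an analytic line field on $\mathcal M\setminus\Sigma$.

**Nearly invariant functions.** Fix $0<\tau<1/2$. Since $\Sigma$ has zero capacity, there is $\chi\in C_c^\infty(\mathcal M\setminus\Sigma)$ with $0\le\chi\le1$, $\|\chi\|\ge1/2$ and $\|\nabla\chi\|\le\tau$.

Multiply $\pm V$ by a second cutoff, supported away from $\Sigma$ and equal to one on $\operatorname{supp}\chi$. Let $\Phi_s(p)$ be the resulting flow line through $p$, which is defined up to the reversal $s\mapsto-s$. Choose an even $\zeta\in C_c^\infty(\mathbb R)$ with $\int\zeta^2=1$ and $\int\zeta'^2\le\tau^2$. Given a finite smooth partition of unity $\{\beta_i\}$, define
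$$w_i(p)=\int\zeta(s)^2\beta_i(\Phi_s(p))\,ds .$$
These functions are well defined because $\zeta$ is even. They are smooth and nonnegative, so their square roots are Lipschitz, and they sum to one.

On $\operatorname{supp}\chi$, integration by parts and the Cauchy–Schwarz inequality give
$$|Vw_i|^2\le4w_i\int\zeta'(s)^2\beta_i(\Phi_s(p))\,ds .$$
Hence $\sum_i|V\sqrt{w_i}|^2\le\tau^2$ almost everywhere on that set. The functions $f_i=\chi\sqrt{w_i}$ therefore satisfy
$$\sum_i\|f_i\|^2\ge\tfrac14,\qquad\sum_i\|Vf_i\|^2\le4\tau^2 .$$
So some nonzero $f_i$ has $\|Vf_i\|^2\le16\tau^2\|f_i\|^2$.

If the supports of the $\beta_i$ have diameter at most $h$, each $w_i$ is supported within distance $C_\tau h$ of a curve of length at most $C_\tau$. Since $m\ge2$, we can choose $h$ so that all these supports have measure at most $1/2$. Then $\operatorname{Var}(f_i)\ge\|f_i\|^2/2$. Centering and normalizing $f_i$ gives a competitor in (1), so
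$$Q_\lambda(\phi_2)\le C'_\tau+32\tau^2\lambda\qquad\text{for all }\lambda>0.$$
As $\tau$ is arbitrary, $\|V\phi_2\|^2\le Q_\lambda(\phi_2)/\lambda\to0$.

**Rank.** On the connected set $\mathcal M\setminus\Sigma$, the function $\phi_2$ solves an elliptic equation with analytic coefficients, and so is analytic. Hence $d\phi_1\wedge d\phi_2$ either vanishes identically there or is nonzero almost everywhere. In the first case, $\|V\phi_2\|^2=\|\nabla\phi_2\|^2\ge\mu$, which is impossible for large $\lambda$. ∎
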